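\documentclass[11pt,a4paper]{article}
\usepackage{geometry,amsmath,amssymb,amsthm}
\usepackage[parfill]{parskip}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{notation}[theorem]{Notation}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\Oh}{\widehat\Omega}

\title{Multigrid solvers for the second biharmonic problem\\ with arbitrary knot vectors and thick zero-order coefficients}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We analyze multigrid solvers for single-patch isogeometric discretizations of degree $p\ge3$ of the second biharmonic problem with a zero-order term $\beta u$. For constant $\beta$, quasi-uniform grids and splines of maximum smoothness, Sogn and Takacs bounded the convergence rate by $1-1/(CL)$, where $L$ is the number of levels. We admit all nested tensor-product spaces of $C^1$ splines, and all bounded coefficients $\beta(x)\ge0$ that satisfy a measure density condition, called thickness. This includes jumps of any height across Lipschitz interfaces that no grid resolves. Our smoother works on patches whose width is of order $p\log p$ times the grid size, and it solves exactly where $\beta$ varies rapidly. We prove that the V-cycle with $\nu\ge1$ smoothing steps has a rate of at most $C/(C+\nu^\alpha)$. The constants $C$ and $\alpha>0$ depend only on the geometry, the thickness constant and the damping parameter. Two counterexamples show that thickness cannot be omitted and that local subspace corrections alone do not give a robust smoother.
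\end{abstract}

\section{Introduction}

This paper is concerned with multigrid solvers for fourth order problems in Isogeometric Analysis (IgA). Let $\Omega\subset\mathbb R^d$, $d\in\{2,3\}$, be a bounded Lipschitz domain and let $\beta\ge0$ be a bounded function. For given data $f$, $g_1$ and $g_2$, we seek the variational solution of
\begin{equation}\label{eq:strong}
\beta u+\Delta^2u=f\ \text{ in }\Omega,\qquad u=g_1\ \text{ and }\ \Delta u=g_2\ \text{ on }\partial\Omega .
\end{equation}
The case $\beta=0$ is the second biharmonic problem of plate theory. A zero-order term appears in preconditioners for optimal control problems \cite{MNN,MST}. There, $\beta=\beta_0\mathbf 1_{\mathcal O}$, where $\mathcal O$ is the observation domain and $\beta_0$, the inverse of the regularization parameter, is typically very large.

Multigrid solvers that are robust in the spline degree $p$ were obtained with the subspace corrected mass smoother, for the Poisson problem in \cite{HT} and for the first biharmonic problem in \cite{ST19}. The work closest to ours is that of Sogn and Takacs \cite{ST}. Using the theory of \cite{BPWX}, they proved that the multigrid method for \eqref{eq:strong} with this smoother has a rate of at most $1-1/(CL)$, where $L$ is the number of levels and $C$ is independent of $p$ and $\beta$, see \cite[Corollary~5.1]{ST}. Their result requires a constant $\beta$, splines of maximum smoothness and quasi-uniform grids, and their experiments show a marked sensitivity to the quasi-uniformity constant. Limited observation is mentioned there, but not analyzed. In \cite{MST}, a multigrid solver that is robust for limited observation is posed as an open problem, for a more general state equation. Overlapping Schwarz smoothers perform well in the experiments of \cite{RGR,MST}, but these papers give no $p$-robust theory for them.

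We prove the bound
\[
\frac{C}{C+\nu^\alpha}
\]
for the V-cycle and the W-cycle with $\nu\ge1$ smoothing steps, see Theorem~\ref{thm:main}. As in \cite{ST}, we consider a single patch, degrees $p\ge3$ and the standard coarse spaces. The estimate improves on that of \cite{ST} in three ways.
\begin{itemize}
\item The coefficient $\beta$ may vary in space, provided that it is thick (Assumption~\ref{ass:thick}). For $\beta=\beta_0\mathbf 1_{\mathcal O}$ with a Lipschitz domain $\mathcal O$, the rate is independent of $\beta_0$ and of the way in which $\partial\mathcal O$ cuts the grids.
\item The rate is independent of the positions and multiplicities of the knots. In particular, the grids need not be quasi-uniform.
\item The rate is independent of $L$ and tends to zero as $\nu$ grows.
\end{itemize}
To achieve this, we change the smoother. We use an additive Schwarz method on patches whose width is of order $p\log p$ times the grid size. Patches on which $\beta$ is essentially constant are treated by univariate banded solvers. The remaining patches are merged into one interface problem, which is solved exactly. For constant $\beta$ and uniformly refined grids as in \cite{ST}, the bound also holds for the smoother used there. Our results are theoretical: the constant in the patch width is large and has not been optimized, and we report no experiments.

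Several ideas come from the finite element literature for second order problems. Uniform V-cycle convergence without full regularity goes back to \cite{BP}, bounds of the form $C/(C+\nu^\alpha)$ to \cite{Brenner}, and the use of $K$-functionals in multilevel theory to \cite{BY}. Piecewise constant reaction coefficients are studied in \cite{KXZ}. Density conditions for unresolved boundaries appear in \cite{KY}, and smoothers with an interface correction in \cite{LGR}. The main additional difficulty here is to localize splines with constants that depend neither on $p$ nor on the knots. Truncating the B-spline expansion is not suitable, since the condition number of that basis grows exponentially in $p$.

Section~\ref{sec:model} fixes the model problem and the spline spaces. Section~\ref{sec:mg} contains the algorithm and an abstract convergence theorem. Its approximation properties are verified in Section~\ref{sec:approx}. In Section~\ref{sec:smoother}, we construct the smoother and obtain the main result. The counterexamples follow in Section~\ref{sec:examples}.

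\section{The model problem and its discretization}\label{sec:model}

\subsection{The variational problem}

Let $\Omega=\mathbf G(\Oh)$, where $\Oh=(0,1)^d$ and $\mathbf G\in W^{3,\infty}$ is bi-Lipschitz. As in \cite[(2.3)]{ST}, we suppose that $\|u\|_{H^2(\Omega)}\le c_\Omega\|\Delta u\|_{L^2(\Omega)}$ on $H^2(\Omega)\cap H^1_0(\Omega)$, cf.~\cite[Lemma~2.3]{MST}. By \emph{the geometry}, we mean $d$, $c_\Omega$, $\|\mathbf G\|_{W^{3,\infty}}$ and the Lipschitz constant of $\mathbf G^{-1}$.

We identify all functions, including $\beta$, with their pull-backs to $\Oh$. We write $(\cdot,\cdot)$ and $\|\cdot\|$ for the inner product and the norm of $L^2(\Oh)$, and $\|\cdot\|_\omega$ for the $L^2$-norm on a set $\omega$. With homogenized boundary data, \eqref{eq:strong} is a variational problem in $V:=H^2(\Oh)\cap H^1_0(\Oh)$ for the form
\[
a(u,v):=(\beta Ju,v)+b(u,v),\qquad b(u,v):=(J\,\mathcal Du,\mathcal Dv).
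\]
Here, $J=|\det\nabla\mathbf G|$, and $\mathcal D=\sum_{1\le|\mu|\le2}a_\mu\partial^\mu$ is the transformed Laplacian. The functions $J$ and $a_\mu$ are Lipschitz, and $J$ is bounded away from zero. We put $\|u\|_a:=a(u,u)^{1/2}$.

\begin{assumption}[Thickness]\label{ass:thick}
The function $\beta:\Oh\to[0,\infty)$ is bounded and measurable, and there is a constant $c_T\in(0,1]$ such that
\[
\big|\{z\in\Oh:\ |z-y|<r,\ \beta(z)\ge c_Tr^{-4}\}\big|\ge c_Tr^d
\]
for all $y\in\Oh$ and $r\in(0,1]$ with $\beta(y)\ge r^{-4}$.
\end{assumption}

\begin{remark}\label{rem:thick}
Suppose that each of finitely many sets $\mathcal O_k\subset\Oh$ satisfies $|\mathcal O_k\cap B(y,r)|\ge c_Tr^d$ for $y\in\mathcal O_k$ and $r\le1$. Then $\beta=\max_k\beta_k\mathbf 1_{\mathcal O_k}$ is thick with the same $c_T$, whatever the values $\beta_k\ge0$ are. The pull-back of every Lipschitz subdomain of $\Omega$ has this density property. So constant coefficients and limited observation are both covered.
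\end{remark}

\begin{notation}
The letter $c$ stands for positive constants that depend only on the geometry and on $c_T$.
\end{notation}

Every $u\in V$ has an expansion $u=\sum_{k\in\mathbb N^d}u_k\prod_i\sqrt2\sin(\pi k_ix_i)$, which converges in $H^2$. It satisfies $\|\nabla u\|^2=\sum_k|\pi k|^2u_k^2$ and
\begin{equation}\label{eq:sine}
|u|_2^2:=\|\nabla^2u\|^2=\sum_k|\pi k|^4u_k^2\le d\sum_{i=1}^d\|\partial_i^2u\|^2 .
\end{equation}
By the assumptions on the geometry,
\begin{equation}\label{eq:equiv}
c^{-1}\|u\|_{H^2}^2\le b(u,u)\le c|u|_2^2\qquad\forall u\in V.
\end{equation}
For $t>0$, let $\Pi_t$ be the projector that keeps the modes with frequency $|\pi k|\le1/t$. Then
\begin{equation}\label{eq:high}
t^{-2}\|v\|\le t^{-1}\|\nabla v\|\le|v|_2\qquad\text{if }\Pi_tv=0.
\end{equation}

\subsection{Discretization}

Let $p\ge3$ and $q:=p+1$. For each level $\ell=0,\dots,L$ and each direction $i$, let $S_{\ell,i}$ be a space of splines of degree $p$ on $(0,1)$. Its interior knots are arbitrary, with multiplicities between $1$ and $p-1$, so that $S_{\ell,i}\subset C^1$. We assume $S_{\ell-1,i}\subset S_{\ell,i}$ and define
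\[
V_\ell:=\Big(\bigotimes_{i=1}^dS_{\ell,i}\Big)\cap H^1_0(\Oh)\subset V .
\]
Let $h_\ell$ and $h_{\ell,\min}$ be the lengths of the largest and the smallest non-empty knot span on level $\ell$. The B-spline coefficient vector of $v\in V_\ell$ is $\underline v$, and $\mathcal A_\ell$ is the Galerkin matrix of $a$. Our aim is to solve $\mathcal A_L\underline u=\underline f$.

The width of the patches is governed by numbers
\begin{equation}\label{eq:H}
H_\ell:=2^{-\ell}H_0\quad\text{such that}\quad H_\ell\ge c_0\,q(1+\ln q)\,h_\ell\quad\text{for }\ell=0,\dots,L,
\end{equation}
where $c_0:=1408$. For any hierarchy, \eqref{eq:H} holds if $H_0$ is large enough. If the grids arise from an arbitrary coarsest grid by uniform refinement, we can choose equality on all levels.

\section{The multigrid solver}\label{sec:mg}

\subsection{The algorithm}

We use the cycle of \cite[Algorithm~3.1]{ST}. Let $L_\ell$ be symmetric positive definite matrices and let $\tau>0$ be a damping parameter. On level $0$, we solve exactly. A cycle on level $\ell\ge1$ has three parts.
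\begin{itemize}
\item Perform $\nu_\ell\ge1$ steps of $\underline u\leftarrow\underline u+\tau L_\ell^{-1}(\underline f-\mathcal A_\ell\underline u)$.
\item Restrict the residual to level $\ell-1$, run $\gamma\ge1$ cycles there starting from zero, and add the result to $\underline u$. The transfer matrices represent the embedding $V_{\ell-1}\subset V_\ell$ and its transpose.
\item Perform $\nu_\ell$ further smoothing steps.
\end{itemize}
The V-cycle has $\gamma=1$ and the W-cycle has $\gamma=2$. We put $\nu:=\min_\ell\nu_\ell$.

Let $P_\ell$ be the $a$-orthogonal projector onto $V_\ell$, and let $G_\ell:V_\ell\to V_\ell$ be the operator with matrix $I-\tau L_\ell^{-1}\mathcal A_\ell$. On $V_L$, define $T_0:=P_0$ and $T_\ell:=(I-G_\ell^{\nu_\ell})P_\ell$. The error propagation operator $E_L$ of the cycle is then given by
\begin{equation}\label{eq:rec}
E_0=I-T_0,\qquad E_\ell=(I-T_\ell)E_{\ell-1}^\gamma(I-T_\ell).
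\end{equation}

\subsection{An abstract convergence theorem}

The hypotheses below involve the norms $\|v\|_{X_\ell}^2:=\|v\|_a^2+H_\ell^{-4}\|v\|^2$. They do not include an inverse inequality, and the inequality in \eqref{eq:H} is not used here.

\begin{theorem}\label{thm:abstract}
Let $H_\ell=2^{-\ell}H_0$. Suppose that the following holds with constants $C_1,C_2,C_S$ and $s\in(0,1]$.
\begin{itemize}
\item \emph{Approximation properties.} For $\ell=0,\dots,L$ and all $u\in V$,
\begin{equation}\label{eq:A1}
\inf_{v\in V_\ell}\|u-v\|_{X_\ell}\le C_1\|u\|_a.
\end{equation}
Moreover, if $\psi\in V$ and $f\in L^2(\Oh)$ satisfy $a(\psi,\cdot)=(f,\cdot)$ on $V$, then
\begin{equation}\label{eq:A2}
\inf_{v\in V_\ell}\|\psi-v\|_a\le C_2(H_\ell/R)^s\big(\|\psi\|_a+R^2\|f\|\big)\qquad\forall R\ge H_\ell .
\end{equation}
\item \emph{Smoother property.} For $\ell=1,\dots,L$ and all $v\in V_\ell$,
\begin{equation}\label{eq:S}
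\|v\|_a^2\le\tau^{-1}\underline v^TL_\ell\underline v\le C_S\|v\|_{X_\ell}^2 .
\end{equation}
\end{itemize}
Then $\|E_L\|_a\le C/(C+\nu^{s/4})$, where $C$ depends only on $C_1$, $C_2$, $C_S$ and $s$.
\end{theorem}

\begin{proof}
In this proof, $C$ denotes any constant with these dependencies. Put $\varepsilon:=\nu^{-s/4}$ and $R_\ell:=\nu^{1/4}H_\ell$.

\emph{Step 1: a duality estimate.} On $V$, consider the norm $K_R$ given by
\[
K_R(y)^2:=\min_{\psi\in V}\big(\|\psi\|_a^2+R^{-4}\|y-\psi\|^2\big).
\]
The minimizer satisfies $a(\psi,\cdot)=(f,\cdot)$ with $f=R^{-4}(y-\psi)$. Hence
$K_R(y)^2=\|\psi\|_a^2+R^4\|f\|^2=a(\psi,y)$.
If $P_ky=0$, we may subtract any element of $V_k$ from $\psi$ in the last term. So \eqref{eq:A2} gives
\begin{equation}\label{eq:K}
K_R(y)\le\sqrt2\,C_2(H_k/R)^s\|y\|_a\qquad\text{if }P_ky=0\text{ and }R\ge H_k.
\end{equation}

\emph{Step 2: a decomposition.} Fix $v\in V_L$. Let $u_0:=P_0v$, $u_k:=(P_k-P_{k-1})v$ and $y_\ell:=v-P_\ell v=\sum_{k>\ell}u_k$. By \eqref{eq:K},
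\[
K_{R_\ell}(y_\ell)\le C\varepsilon\sum_{k>\ell}2^{-s(k-\ell)}\|u_k\|_a .
\]
Let $z_\ell\in V_\ell$ be the best approximation in the $X_\ell$-norm of the minimizer for $K_{R_\ell}(y_\ell)$. Note that $z_L=0$. From \eqref{eq:A1} and $R_\ell\ge H_\ell$, we get $\|z_\ell\|_a+R_\ell^{-2}\|y_\ell-z_\ell\|\le CK_{R_\ell}(y_\ell)$. Since $\sum_k\|u_k\|_a^2=\|v\|_a^2$, Young's convolution inequality yields
\begin{equation}\label{eq:z}
\sum_{\ell=0}^L\big(\|z_\ell\|_a^2+R_\ell^{-4}\|y_\ell-z_\ell\|^2\big)\le C\varepsilon^2\|v\|_a^2 .
\end{equation}
Define $v_\ell:=u_\ell+z_\ell-z_{\ell-1}\in V_\ell$, where $z_{-1}:=0$. Then $\sum_\ell v_\ell=v$ and $\sum_{k>\ell}v_k=y_\ell-z_\ell$. In particular, $v_\ell=(y_{\ell-1}-z_{\ell-1})-(y_\ell-z_\ell)$ for $\ell\ge1$. Thus \eqref{eq:z} implies
\begin{equation}\label{eq:v}
\sum_{\ell=0}^L\|v_\ell\|_a^2\le(1+C\varepsilon)\|v\|_a^2,\qquad\sum_{\ell=1}^LR_\ell^{-4}\|v_\ell\|^2\le C\varepsilon^2\|v\|_a^2 .
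\end{equation}

\emph{Step 3: the smoother.} By \eqref{eq:S}, the $a$-selfadjoint operator $G_\ell$ has its spectrum in $[0,1)$. So $0\le T_\ell\le I$, and $T_\ell$ is invertible on $V_\ell$. For $x\in[0,1)$, we have $\nu x^\nu\le1+\dots+x^{\nu-1}$ and therefore
\[
(1-x^{\nu_\ell})^{-1}\le(1-x^\nu)^{-1}\le1+\nu^{-1}(1-x)^{-1}.
\]
With \eqref{eq:S}, this gives $a(T_\ell^{-1}v_\ell,v_\ell)\le(1+C_S/\nu)\|v_\ell\|_a^2+C_SR_\ell^{-4}\|v_\ell\|^2$ for $\ell\ge1$. As $1/\nu\le\varepsilon$, we conclude from \eqref{eq:v} that
\begin{equation}\label{eq:Tinv}
\sum_{\ell=0}^La(T_\ell^{-1}v_\ell,v_\ell)\le(1+C\varepsilon)\|v\|_a^2 .
\end{equation}

\emph{Step 4: the cycle.} We follow the product argument of \cite{BPWX}. Let $F:=(I-T_L)\cdots(I-T_0)$, $w_0:=v$ and $w_{\ell+1}:=(I-T_\ell)w_\ell$. Put $g_\ell^2:=a(T_\ell w_\ell,w_\ell)$. Since $T_\ell^2\le T_\ell$, we have $\|T_\ell w_\ell\|_a\le g_\ell$ and $g_\ell^2\le\|w_\ell\|_a^2-\|w_{\ell+1}\|_a^2$. Hence
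\begin{equation}\label{eq:g}
\sum_\ell g_\ell^2\le\|v\|_a^2-\|Fv\|_a^2 .
\end{equation}
We insert $v=w_\ell+\sum_{k<\ell}T_kw_k$ into $\|v\|_a^2=\sum_\ell a(v,v_\ell)$. Using $a(T_kw_k,y_k)=0$, the Cauchy--Schwarz inequality, \eqref{eq:Tinv} and \eqref{eq:z}, we obtain
\[
\|v\|_a^2=\sum_\ell a(w_\ell,v_\ell)-\sum_ka(T_kw_k,z_k)\le(1+C\varepsilon)\Big(\sum_\ell g_\ell^2\Big)^{1/2}\|v\|_a .
\]
Together with \eqref{eq:g}, this shows $\|F\|_a^2\le1-(1+C\varepsilon)^{-1}=C/(C+\nu^{s/4})$. For $\gamma=1$, we have $E_L=FF^*$. For $\gamma>1$, induction in \eqref{eq:rec} gives $0\le E_L\le FF^*$, because $0\le E^\gamma\le E$ whenever $0\le E\le I$.
\end{proof}

\section{Approximation error estimates}\label{sec:approx}

The goal of this section is to prove \eqref{eq:A1} and \eqref{eq:A2}. This calls for spline approximations that vanish where $\beta$ is large.

\subsection{A stable cut-off for the univariate case}

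Let $S$ be one of the spaces $S_{\ell,i}$, and write $h=h_\ell$ and $H=H_\ell$. A function $u$ on $(0,1)$ belongs to $S$ if and only if the distribution $\partial^qu$ is a linear combination of the derivatives $\delta_t^{(k)}$ of Dirac measures, where $t$ is an interior knot and $k$ is less than its multiplicity. The set of these combinations is invariant under multiplication by smooth functions. In this subsection, unlabeled norms are those of $L^2(\mathbb R)$, and all constants are absolute.

\begin{lemma}\label{lem:peano}
Let $0<y_1<y_2<1-2qh$. For $f\in L^2(\mathbb R)$ supported in $[y_1,y_2]$, there is a function $\mathcal Kf$, linear in $f$ and supported in $[y_1,y_2+2qh]$, such that $\partial^q\mathcal Kf-f$ is a combination of Dirac measures at interior knots and
\[
\|\partial^m\mathcal Kf\|\le c\,(22h)^{q-m}\|f\|\qquad\text{for }m\in\{0,2\}.
\]
\end{lemma}

\begin{proof}
For $y\in[y_1,y_2]$, put $s_0:=y$. For $k=1,\dots,q$, let $s_k$ be the first knot in $[y+(2k-1)h,\,y+2kh]$. Then $|s_k-s_j|\ge|k-j|h$, so the numbers
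\[
b_k:=\frac{\prod_{j\ne0}(s_0-s_j)}{\prod_{j\ne k}(s_k-s_j)}\qquad\text{satisfy}\qquad b_0=1,\quad|b_k|\le2^q\binom qk .
\]
The functional $\sum_kb_k\delta_{s_k}$ is a multiple of a divided difference of order $q$, so it annihilates polynomials of degree $p$. Therefore $N_y(x):=\sum_kb_k(x-s_k)_+^p/p!$ is supported in $[y,y+2qh]$. On this interval, $|\partial^mN_y(x)|\le4^q(x-y)^{p-m}/(p-m)!$.

Define $\mathcal Kf:=\int f(y)N_y\,dy$. Since $\partial^qN_y=\delta_y+\sum_{k\ge1}b_k\delta_{s_k}$, the distribution $\partial^q\mathcal Kf-f$ has the required form. Young's inequality and $q^{q-m}/(q-m)!\le e^q$ give
\[
\|\partial^m\mathcal Kf\|\le4^q\frac{(2qh)^{q-m}}{(q-m)!}\|f\|\le(4e)^m(8eh)^{q-m}\|f\| ,
\]
and $8e<22$.
\end{proof}

The next proof uses two classical devices: cut-off functions obtained by repeated averaging \cite[Section~1.3]{Hormander} and maximally flat filters \cite{Herrmann}.

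\begin{theorem}\label{thm:cut}
Let $I\subset(0,1)$ be an open interval with $H\le|I|\le2H$. There is a linear map $\mathcal C_I:S\to S$ such that $\mathcal C_Iu=0$ to the left and $\mathcal C_Iu=u$ to the right of a compact subinterval of $I$, and
\[
\|\mathcal C_Iu\|_I\le c\|u\|_I,\qquad\|\partial^2\mathcal C_Iu\|_I\le c\big(\|\partial^2u\|_I+H^{-2}\|u\|_I\big).
\]
\end{theorem}

\begin{proof}
We move the origin to the midpoint of $I$. Put $\lambda:=88h$ and $\langle\xi\rangle:=\max\{|\xi|,1/\lambda\}$. By \eqref{eq:H}, we have $2q\lambda(1+\ln q)\le H/8$. Hats denote Fourier transforms.

\emph{Step 1: a smooth cut-off.} Let $\phi_0$ be the convolution of the uniform probability densities on $[-2q\lambda/k,2q\lambda/k]$, $k=1,\dots,q$. It is supported in $[-H/8,H/8]$. Its first $j$ factors show that $(\lambda|\zeta|)^j|\widehat\phi_0(\zeta)|\le j!\,(2q)^{-j}$ for $0\le j\le q$. By the binomial theorem, $(1+\lambda|\zeta|)^q|\widehat\phi_0(\zeta)|\le2$.

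Let $\phi_1$ be a fixed smooth probability density with compact support, rescaled to $[-H/8,H/8]$. Define $\phi(x):=\int_{-\infty}^x\phi_0*\phi_1$. Then $\phi$ increases from $0$ to $1$ within $[-H/4,H/4]$, we have $|\partial^k\phi|\le cH^{-k}$ for $k\le2$, and
\begin{equation}\label{eq:phi}
(1+\lambda|\zeta|)^q|\widehat{\phi'}(\zeta)|\le c(1+H|\zeta|)^{-4}.
\end{equation}

\emph{Step 2: the commutator.} A rescaled reflection operator extends $u|_I$ to $\tilde u\in H^2(\mathbb R)$ with
\[
U_m:=\|\partial^m\tilde u\|+H^{-m}\|\tilde u\|\le c\big(\|\partial^mu\|_I+H^{-m}\|u\|_I\big),\qquad m\in\{0,2\}.
\]
The distribution
\[
g:=\partial^q(\phi\tilde u)-\phi\,\partial^q\tilde u=\sum_{k=0}^{q-1}\partial^{q-1-k}(\phi'\,\partial^k\tilde u)
\]
is supported in $[-H/4,H/4]$. With $M:=\max\{|\xi|,|\xi-\zeta|\}$, we have
\[
|\widehat g(\xi)|\le q\int M^{q-1}|\widehat{\phi'}(\zeta)|\,|\widehat{\tilde u}(\xi-\zeta)|\,d\zeta .
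\]
Both $M\le\langle\xi\rangle(1+\lambda|\zeta|)$ and $M\le|\xi-\zeta|+|\zeta|$ hold. Hence
\[
\langle\xi\rangle^{m-q}M^{q-1}\le\lambda(1+\lambda|\zeta|)^q(|\xi-\zeta|+|\zeta|)^m .
\]
Now \eqref{eq:phi} and Young's inequality give
\begin{equation}\label{eq:comm}
\|\langle\xi\rangle^{m-q}\widehat g\|\le c\,\frac{q\lambda}H\,U_m\le c\,U_m,\qquad m\in\{0,2\}.
\end{equation}

\emph{Step 3: a filter.} The function $\sigma(\xi):=\sin^2(\lambda\xi/2)/(\lambda\xi/2)^2\in[0,1]$ is the transform of a hat function supported in $[-\lambda,\lambda]$. So
\[
\widehat\eta:=\sum_{k=q}^{2q-1}\binom{2q-1}k\sigma^k(1-\sigma)^{2q-1-k}
\]
defines a function $\eta$ supported in $[-2q\lambda,2q\lambda]$. The binomial theorem shows that $0\le\widehat\eta\le1$, that $\widehat\eta\le(4\sigma)^q$ and that $1-\widehat\eta\le(4(1-\sigma))^q$. Since $4\sigma\le16(\lambda\xi)^{-2}$ and $4(1-\sigma)\le(\lambda\xi)^2$, it follows that
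\[
\widehat\eta\le\min\{1,4/(\lambda|\xi|)\}^{2q},\qquad1-\widehat\eta\le\min\{1,\lambda|\xi|\}^{2q}.
\]
In particular, $\delta_0-\eta$ annihilates polynomials of degree $p$. Thus $\delta_0-\eta=\partial^q\kappa$ for a function $\kappa$ that is also supported in $[-2q\lambda,2q\lambda]$. As $\lambda/4=22h$, we obtain
\begin{equation}\label{eq:filter}
|\xi|^m|\widehat\kappa|\le\langle\xi\rangle^{m-q},\qquad(22h)^{q-m}\,\widehat\eta\le\langle\xi\rangle^{m-q},\qquad m\in\{0,2\}.
\end{equation}

\emph{Step 4: the correction.} Define
\[
w:=\kappa*g+\mathcal K(\eta*g),\qquad\mathcal C_Iu:=\phi u-w .
\]
Since $H/4+2q\lambda+2qh<H/2$, Lemma~\ref{lem:peano} applies and $w$ has compact support in $I$. By construction, $\partial^qw-g$ is a combination of Dirac measures at interior knots. Because $\partial^q\mathcal C_Iu=\phi\,\partial^qu+g-\partial^qw$ on the unit interval, we have $\mathcal C_Iu\in S$.

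Lemma~\ref{lem:peano}, \eqref{eq:filter} and \eqref{eq:comm} give $\|\partial^mw\|\le cU_m$. The product rule and $\|\partial\tilde u\|^2\le\|\tilde u\|\|\partial^2\tilde u\|$ give $\|\partial^m(\phi\tilde u)\|\le cU_m$. This proves both estimates.
\end{proof}

\subsection{Stability and error estimates for the multivariate case}

Fix a level $\ell$ and let $n:=\max\{1,\lfloor1/H_\ell\rfloor\}$. For $j\in\{0,\dots,n\}^d$, we define a \emph{patch} and its spline space by
\[
\omega_j:=\Oh\cap\prod_{i=1}^d\Big(\frac{j_i-1}n,\frac{j_i+1}n\Big),\qquad V_{\ell,j}:=\{v\in V_\ell:\ v=0\text{ outside }\omega_j\}.
\]
The sides of a patch have length at most $4H_\ell$, and each point lies in at most $2^d$ patches. By the local linear independence of B-splines, $V_{\ell,j}$ is spanned by the B-splines it contains. In particular, it is a tensor-product space.

\begin{lemma}\label{lem:split}
Each $v\in V_\ell$ can be written as $v=\sum_jv_j$ with $v_j\in V_{\ell,j}$ and
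\[
\|v_j\|\le c\|v\|_{\omega_j},\qquad|v_j|_2\le c\big(\|\nabla^2v\|_{\omega_j}+H_\ell^{-2}\|v\|_{\omega_j}\big).
\]
\end{lemma}

\begin{proof}
If $n=1$, take $v_j=2^{-d}v$. Otherwise, Theorem~\ref{thm:cut} applies to the intervals $I_k=((k-1)/n,k/n)$. In each direction, put $\mathcal C_0:=\mathrm{id}$, $\mathcal C_k:=\mathcal C_{I_k}$ for $1\le k\le n$, and $\mathcal C_{n+1}:=0$. The operators $\Theta_k:=\mathcal C_k-\mathcal C_{k+1}$, $0\le k\le n$, add up to the identity and preserve homogeneous boundary values. The function $\Theta_ku$ vanishes outside $\omega:=(0,1)\cap((k-1)/n,(k+1)/n)$ and satisfies
\[
\|\Theta_ku\|_\omega\le c\|u\|_\omega,\qquad\|\partial^2\Theta_ku\|_\omega\le c(\|\partial^2u\|_\omega+H_\ell^{-2}\|u\|_\omega).
\]
Let $v_j:=(\Theta_{j_1}\otimes\dots\otimes\Theta_{j_d})v$. The first estimate, used in all directions, bounds $\|v_j\|$. To bound $\|\partial_i^2v_j\|$, we use the second estimate in direction $i$ and the first one in the others. Then \eqref{eq:sine} gives the bound for $|v_j|_2$.
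\end{proof}

We need the following result from \cite[Theorem~1]{SMS}. Let $Q$ be the $L^2$-projector onto the splines of degree $k$ and maximum smoothness on any grid with largest span $h$. Then $\|g-Qg\|\le(h/\pi)^m\|\partial^mg\|$ for all $g\in H^m(0,1)$, provided that $k\ge m-1$. We abbreviate $\|v\|_{Y_\ell}^2:=|v|_2^2+H_\ell^{-4}\|v\|^2$.

\begin{lemma}\label{lem:jackson}
For $u\in V$ and $t\ge H_\ell$, there is a $z\in V_\ell$ with
\[
\|u-z\|_{Y_\ell}\le c\big(|u-\Pi_tu|_2+(H_\ell/t)|u|_2\big).
\]
\end{lemma}

\begin{proof}
We first work in one direction and choose $k=p-2\ge1$. For $g\in H^2(0,1)\cap H^1_0(0,1)$, define $Zg\in S_{\ell,i}\cap H^1_0(0,1)$ by $\partial^2Zg=Q\partial^2g$. Let $w\in H^1_0(0,1)$ solve $\partial^2w=g-Zg$. Then
\[
\|g-Zg\|^2=(\partial^2(g-Zg),w-Qw)\le h_\ell^2\|\partial^2(g-Zg)\|\,\|g-Zg\|.
\]
Suppose that $g$ is a sine polynomial with frequencies at most $1/t'$, where $\theta:=h_\ell/t'\le1$. It follows that
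\[
\|\partial^2(g-Zg)\|\le h_\ell\|\partial^3g\|\le\theta\|\partial^2g\|,\qquad\|g-Zg\|\le\theta h_\ell^2\|\partial^2g\|\le\theta\|g\| .
\]
On such polynomials, $Z$ is therefore bounded by $2$ in each of the norms $\|\cdot\|$ and $\|\partial^2\cdot\|$.

Let $Z_i$ act in direction $i$ and put $\mathbf Z:=Z_1\cdots Z_d$. From $I-\mathbf Z=\sum_iZ_1\cdots Z_{i-1}(I-Z_i)$, \eqref{eq:sine} and $h_\ell\le H_\ell$, we get $\|y-\mathbf Zy\|_{Y_\ell}\le c\theta|y|_2$ whenever $y=\Pi_{t'}y$. We apply this to $y=\Pi_tu$ with $t'=t$, and to $y=(\Pi_{H_\ell}-\Pi_t)u$ with $t'=H_\ell$. By \eqref{eq:high}, $\|u-\Pi_{H_\ell}u\|_{Y_\ell}\le\sqrt2|u-\Pi_tu|_2$. So $z:=\mathbf Z\Pi_{H_\ell}u$ has the desired property.
\end{proof}

\subsection{A Hardy inequality and a regularity estimate}

In the spirit of the auxiliary function of \cite{Shen}, we attach a local length scale to $\beta$:
\[
\rho(x):=\min\Big\{1,\ \inf_{y\in\Oh}\big(|x-y|+\beta(y)^{-1/4}\big)\Big\},\qquad x\in\mathbb R^d,
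\]
where $0^{-1/4}=\infty$. This function is $1$-Lipschitz and bounded away from zero, and $\beta\le\rho^{-4}$ on $\Oh$. We put
\[
e(u):=|\nabla^2u|^2+\rho^{-2}|\nabla u|^2+\rho^{-4}u^2 .
\]
The integrands of $a(u,v)$ and $b(u,v)$ are bounded by $c\,e(u)^{1/2}e(v)^{1/2}$. The next lemma is the only place where thickness is used. Its proof is the maximal function argument of \cite{Hajlasz}.

\begin{lemma}\label{lem:hardy}
Under Assumption~\ref{ass:thick}, we have $\int_{\Oh}e(u)\le c\|u\|_a^2$ for all $u\in V$.
\end{lemma}

\begin{proof}
By density, we may assume that $u$ is a sine polynomial. Extend $w:=|\nabla^2u|+\beta^{1/2}|u|$ by zero, and let $w^*$ be its Hardy--Littlewood maximal function. Then $\|w^*\|\le c\|w\|\le c\|u\|_a$. In view of \eqref{eq:equiv}, it suffices to prove
\begin{equation}\label{eq:pointwise}
r^{-2}|u(x)|+r^{-1}|\nabla u(x)|\le c\,w^*(x)\qquad\text{if }r:=2\rho(x)<1 .
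\end{equation}
For such an $x$, there is a $y\in\Oh$ with $|x-y|<r$ and $\beta(y)\ge r^{-4}$. So the box $D:=\Oh\cap(x+(-2r,2r)^d)$ contains a set $D'$ with $|D'|\ge c_Tr^d$ on which $|u|\le cr^2w$. The sides of $D$ have lengths between $r$ and $4r$. Hence an averaged Taylor polynomial $u_1$ of degree one satisfies
\[
|\nabla^k(u-u_1)(z)|\le c\int_D|z-z'|^{2-k-d}|\nabla^2u(z')|\,dz'\qquad\text{for }z\in D,\ k=0,1,
\]
see \cite[Sections~4.1 and~4.2]{BS}. Summation over dyadic shells around $x$ gives $|\nabla^k(u-u_1)(x)|\le cr^{2-k}w^*(x)$. Integration over $z$ gives $\int_D|u-u_1|\le cr^2\int_Dw$. Consequently, $\int_{D'}|u_1|\le cr^{2+d}w^*(x)$.

Since $u_1$ is affine, the part of $D$ where $|u_1|<\epsilon\sup_D|u_1|$ has measure at most $c\epsilon r^d$. Choosing $\epsilon$ such that this is at most $c_Tr^d/2$, we find
\[
\sup_D|u_1|+r|\nabla u_1|\le c\sup_D|u_1|\le cr^{-d}\int_{D'}|u_1|\le cr^2w^*(x).
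\]
This proves \eqref{eq:pointwise}.
\end{proof}

For $r>0$, let $\chi_r$ be the indicator function of $\{\rho<3r/2\}$, mollified with radius $r/4$. Then $\chi_r=1$ near $\{\rho\le r\}$, $\chi_r=0$ near $\{\rho\ge2r\}$ and $|\nabla^k\chi_r|\le cr^{-k}$ for $k\le2$. It follows that
\begin{equation}\label{eq:chi}
e(\chi_ru)+e((1-\chi_r)u)\le c\,e(u)\qquad\text{pointwise}.
\end{equation}

We also need a small amount of regularity for the form $b$. We obtain it by perturbing with slowly growing weights, as in \cite{CT}.

\begin{lemma}\label{lem:reg}
There is an $s_1\in(0,1/4]$, depending only on the geometry, with the following property. Let $u\in V$, $r>0$ and $N_1,N_2\ge0$ satisfy
\[
|b(u,v)|\le N_1|v|_2+N_2r^{-2}\|v\|\qquad\text{for all }v\in V\text{ with }\Pi_rv=0.
\]
Then $|u-\Pi_tu|_2\le cN_1+c(t/r)^{s_1}(|u|_2+N_2)$ for $0<t\le r$.
\end{lemma}

\begin{proof}
Put $r_j:=2^{-j}r$, $u_0:=\Pi_ru$ and $u_j:=(\Pi_{r_j}-\Pi_{r_{j-1}})u$ for $j\ge1$. We first show that
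\begin{equation}\label{eq:orth}
|b(u_i,u_j)|\le c\,2^{-(j-i)/2}|u_i|_2|u_j|_2\qquad\text{for }i<j.
\end{equation}
We may assume $u_i\ne0$, so that $r_i\le1$. The left-hand side is bounded by a sum of terms $|(w,\partial^\mu u_j)|$ with $w=Ja_\mu\mathcal Du_i$. We have
\[
\|w\|\le c|u_i|_2,\qquad\|w\|_{H^1}\le cr_i^{-1}|u_i|_2,\qquad\|\nabla u_j\|\le2r_j|u_j|_2 .
\]
This settles the terms with $|\mu|=1$, since $r_j\le r_j/r_i$. For $|\mu|=2$, we integrate by parts once and use the trace inequality $\|g\|_{\partial\Oh}^2\le c\|g\|\|g\|_{H^1}$. We get
\[
|(w,\partial^\mu u_j)|\le\|w\|_{H^1}\|\nabla u_j\|+\|w\|_{\partial\Oh}\|\nabla u_j\|_{\partial\Oh}\le c(r_j/r_i)^{1/2}|u_i|_2|u_j|_2,
\]
which proves \eqref{eq:orth}.

Choose $m\ge0$ with $r_{m+1}<t\le r_m$. For $s_1\le1/4$, define
\[
\sigma_j:=2^{s_1\min\{j,m\}},\qquad\tilde u:=\sum_j\sigma_ju_j,\qquad v:=\sum_j(\sigma_j^2-1)u_j .
\]
Then
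\[
b(u,u+v)=b(\tilde u,\tilde u)+\sum_{i,j}(\sigma_j/\sigma_i-1)\,b(\sigma_iu_i,\sigma_ju_j).
\]
By \eqref{eq:orth}, the last sum is bounded in modulus by $c\sum_{k\ge1}(2^{s_1k}-1)2^{-k/2}|\tilde u|_2^2\le cs_1|\tilde u|_2^2$. For small $s_1$, \eqref{eq:equiv} therefore gives $|\tilde u|_2^2\le c|u|_2^2+c|b(u,v)|$.

We have $\Pi_rv=0$ and $|v|_2\le\sigma_m|\tilde u|_2$. Moreover, $r^{-2}\|u_j\|\le4^{1-j}|u_j|_2$ for $j\ge1$, so $r^{-2}\|v\|\le4|\tilde u|_2$. The hypothesis now yields $|\tilde u|_2\le c(|u|_2+\sigma_mN_1+N_2)$. The claim follows since $\sigma_m|u-\Pi_tu|_2\le|\tilde u|_2$ and $\sigma_m^{-1}\le(2t/r)^{s_1}$.
\end{proof}

\subsection{Proof of the approximation properties}

Let $c_d:=1+4\sqrt d$. We first pass from the $Y_\ell$-norm to the $X_\ell$-norm, for functions that stay away from the large values of $\beta$.

\begin{lemma}\label{lem:local}
Let $u\in V$ vanish on $\{\rho\le c_dH_\ell\}$ and let $t\ge H_\ell$. Then
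\[
\inf_{v\in V_\ell}\|u-v\|_{X_\ell}\le c\big(|u-\Pi_tu|_2+(H_\ell/t)|u|_2\big).
\]
\end{lemma}

\begin{proof}
Take $z$ from Lemma~\ref{lem:jackson} and split it as $z=\sum_jz_j$ by Lemma~\ref{lem:split}. Let $\mathcal N$ be the set of all $j$ for which $\omega_j$ meets $\{\rho<H_\ell\}$, and put $v:=\sum_{j\notin\mathcal N}z_j$. For $j\in\mathcal N$, we have $\rho\le c_dH_\ell$ on $\omega_j$, and hence $z=z-u$ there. Lemma~\ref{lem:split} and the finite overlap give
\[
\|z-v\|_{Y_\ell}^2\le c\sum_{j\in\mathcal N}\|z_j\|_{Y_\ell}^2\le c\|z-u\|_{Y_\ell}^2 .
\]
Both $u$ and $v$ vanish on $\{\rho<H_\ell\}$, and $\beta\le H_\ell^{-4}$ elsewhere. Thus $\|u-v\|_{X_\ell}\le c\|u-v\|_{Y_\ell}\le c\|u-z\|_{Y_\ell}$.
\end{proof}

\begin{theorem}\label{thm:approx}
Under Assumption~\ref{ass:thick} and \eqref{eq:H}, the estimates \eqref{eq:A1} and \eqref{eq:A2} hold. The constants $C_1$, $C_2$ and $s$ depend only on the geometry and on $c_T$.
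\end{theorem}

\begin{proof}
For \eqref{eq:A1}, let $r:=c_dH_\ell$. On the support of $\chi_r$, we have $H_\ell^{-4}\le c\rho^{-4}$. So \eqref{eq:chi} and Lemma~\ref{lem:hardy} give $\|\chi_ru\|_{X_\ell}+|(1-\chi_r)u|_2\le c\|u\|_a$. It remains to apply Lemma~\ref{lem:local} to $(1-\chi_r)u$ with $t=H_\ell$.

For \eqref{eq:A2}, put $N:=\|\psi\|_a+R^2\|f\|$ and $\mathcal E(r):=\int_{\{\rho<r\}}e(\psi)$. By Lemma~\ref{lem:hardy}, $\mathcal E(r)\le cN^2$ for all $r$.

\emph{Step 1: decay of $\mathcal E$.} We use the hole-filling technique of \cite{Widman}. Testing the equation with $\chi_r\psi$ gives
\[
\|\chi_r\psi\|_a^2=(f,\chi_r\psi)-a((1-\chi_r)\psi,\chi_r\psi)\le4r^2\|f\|\,\|\rho^{-2}\chi_r\psi\|+c\big(\mathcal E(2r)-\mathcal E(r)\big).
\]
Here we used \eqref{eq:chi} and the fact that the integrand of the mixed term vanishes outside $\{r<\rho<2r\}$. Lemma~\ref{lem:hardy} bounds both $\|\rho^{-2}\chi_r\psi\|^2$ and $\mathcal E(r)$ by $c\|\chi_r\psi\|_a^2$. Hence $\mathcal E(r)\le cr^4\|f\|^2+c(\mathcal E(2r)-\mathcal E(r))$, where we may assume $c\ge1$. With $\theta:=c/(c+1)\in[1/2,1)$, this implies
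\[
\mathcal E(r)\le\theta\,\mathcal E(2r)+r^4\|f\|^2 .
\]
Since $16\theta\ge8$, iteration gives $\mathcal E(r)\le\theta^k\big(\mathcal E(2^kr)+(2^kr)^4\|f\|^2\big)$. Write $\theta=4^{-s_2}$. If $r\le R$, we choose $k$ with $2^kr\le R<2^{k+1}r$ and obtain
\begin{equation}\label{eq:decay}
\mathcal E(r)^{1/2}\le c(r/R)^{s_2}N .
\end{equation}
For $r>R$, this follows from $\mathcal E(r)\le cN^2$.

\emph{Step 2: regularity of the remainder.} Let $r\le R$ and $u:=(1-\chi_r)\psi$, so that $|u|_2\le cN$. For $v\in V$ with $\Pi_rv=0$, we have
\[
b(u,v)=\big(f-\beta J\psi,(1-\chi_r)v\big)+\big[b((1-\chi_r)\psi,v)-b(\psi,(1-\chi_r)v)\big].
\]
On the support of $1-\chi_r$, we have $\beta\le r^{-2}\rho^{-2}$. By Lemma~\ref{lem:hardy}, the first term is therefore bounded by $cNr^{-2}\|v\|$. The integrand of the bracket vanishes outside $\{r<\rho<2r\}$, and it is bounded by $c\,e(\psi)^{1/2}e(v)^{1/2}$. By \eqref{eq:high}, the bracket is thus bounded by $c\,\mathcal E(2r)^{1/2}|v|_2$. Lemma~\ref{lem:reg} and \eqref{eq:decay} yield
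\begin{equation}\label{eq:tail}
|u-\Pi_tu|_2\le c\big((r/R)^{s_2}+(t/r)^{s_1}\big)N\qquad\text{for }t\le r.
\end{equation}

\emph{Step 3: choice of the scales.} Let $\vartheta:=(H_\ell/R)^{1/3}\le1$, $r:=\vartheta R$ and $t:=\vartheta^2R$. Then $r/R=t/r=H_\ell/t=\vartheta$. If $r<c_dH_\ell$, then $\vartheta^2>1/c_d$, and \eqref{eq:A2} holds with $v=0$. Otherwise, Lemma~\ref{lem:local} applies to $u$. Since $\|\psi-u\|_a^2\le c\,\mathcal E(2r)$, the estimates \eqref{eq:decay} and \eqref{eq:tail} give
\[
\inf_{v\in V_\ell}\|\psi-v\|_a\le c(\vartheta^{s_2}+\vartheta^{s_1}+\vartheta)N .
\]
This is \eqref{eq:A2} with $s=\min\{s_1,s_2\}/3$.
\end{proof}

\section{The smoother and the overall convergence result}\label{sec:smoother}

\subsection{An interface corrected Schwarz smoother}

Fix $\ell\ge1$. We call the patch $\omega_j$ \emph{regular} if
\begin{equation}\label{eq:regular}
\beta_j:=\sup_{\omega_j}\beta\le2\inf_{\omega_j}\beta+H_\ell^{-4}.
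\end{equation}
The \emph{interface space} $V_{\ell,\Gamma}$ is the sum of the spaces $V_{\ell,j}$ over all other patches. For constant $\beta$, it is trivial. For $\beta=\beta_0\mathbf 1_{\mathcal O}$, only patches that meet $\partial\mathcal O$ contribute to it.

On a regular patch, we replace $a$ by
\[
\bar a_j(u,v):=\sum_{i=1}^d(\partial_i^2u,\partial_i^2v)+\beta_j(u,v).
\]
On the $i$-th factor of $V_{\ell,j}$, let $M_i$ be the mass matrix and $B_i$ the matrix of $(\partial^2\cdot,\partial^2\cdot)+(\beta_j/d)(\cdot,\cdot)$. The matrix of $\bar a_j$ is then $\bar{\mathcal A}_j=\sum_iM_1\otimes\dots\otimes B_i\otimes\dots\otimes M_d$. Its eigenvalues relative to $\bigotimes_iM_i$ lie between
\[
\Lambda_-:=\beta_j+(4H_\ell)^{-4}\qquad\text{and}\qquad\Lambda_+:=\beta_j+144\,d\,p^8h_{\ell,\min}^{-4}.
\]
The lower bound is Poincar\'e's inequality. The upper bound follows from $\|g'\|_I\le2\sqrt3\,p^2|I|^{-1}\|g\|_I$ for polynomials $g$ of degree $p$ on an interval $I$, see \cite{Schwab}.

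We approximate $\bar{\mathcal A}_j^{-1}$ by a rational analogue of the exponential sums of \cite{Grasedyck}. With $t_k:=2^{-k}/\Lambda_-$ and $k^*:=\lceil\log_2(\Lambda_+/\Lambda_-)\rceil$, let
\[
L_{\ell,j}^{-1}:=\sum_{k=0}^{k^*}t_k\bigotimes_{i=1}^d(M_i+t_kB_i)^{-1}M_i(M_i+t_kB_i)^{-1}.
\]

\begin{lemma}\label{lem:kron}
The eigenvalues of $L_{\ell,j}^{-1}\bar{\mathcal A}_j$ lie in $[e^{-2},4]$.
\end{lemma}

\begin{proof}
They have the form $\sum_kt_k\Lambda\prod_i(1+t_k\lambda_i)^{-2}$, where $\lambda_i>0$ is an eigenvalue of $M_i^{-1}B_i$ and $\Lambda=\sum_i\lambda_i\in[\Lambda_-,\Lambda_+]$. We have $1+t\Lambda\le\prod_i(1+t\lambda_i)\le e^{t\Lambda}$. So the sum is at most $\sum_k\min\{t_k\Lambda,(t_k\Lambda)^{-1}\}\le4$. For some $k$, we have $t_k\Lambda\in[1/2,1]$, and the corresponding term is at least $e^{-2}$.
\end{proof}

Let $\mathbf P_j$ and $\mathbf P_\Gamma$ represent the embeddings of $V_{\ell,j}$ and $V_{\ell,\Gamma}$ into $V_\ell$. We define the smoother by
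\begin{equation}\label{eq:smoother}
L_\ell^{-1}:=\mathbf P_\Gamma(\mathbf P_\Gamma^T\mathcal A_\ell\mathbf P_\Gamma)^{-1}\mathbf P_\Gamma^T+\sum_{j\text{ regular}}\mathbf P_jL_{\ell,j}^{-1}\mathbf P_j^T .
\end{equation}

\begin{theorem}\label{thm:smoother}
Let \eqref{eq:H} hold and let $\beta\ge0$ be bounded and measurable. There are constants $\tau_0,c>0$, depending only on the geometry, such that \eqref{eq:smoother} satisfies \eqref{eq:S} with $C_S=c/\tau$ for all $\tau\in(0,\tau_0]$.
\end{theorem}

\begin{proof}
All sums in this proof run over the regular patches. By Lemma~\ref{lem:split}, the subspaces in \eqref{eq:smoother} span $V_\ell$. The additive Schwarz identity \cite[Lemma~2.5]{TW} states that
\[
\underline v^TL_\ell\underline v=\min\Big\{\|v_\Gamma\|_a^2+\sum_j\underline v_j^TL_{\ell,j}\underline v_j\ :\ v=v_\Gamma+\sum_jv_j,\ v_\Gamma\in V_{\ell,\Gamma},\ v_j\in V_{\ell,j}\Big\}.
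\]
By Lemma~\ref{lem:kron}, the local terms are equivalent to $\bar a_j(v_j,v_j)$. The finite overlap, \eqref{eq:sine} and \eqref{eq:equiv} give
\begin{equation}\label{eq:overlap}
\Big\|\sum_jv_j\Big\|_a^2\le2^d\sum_j\|v_j\|_a^2\le c\sum_j\bar a_j(v_j,v_j).
\end{equation}
Hence $\tau_0\|v\|_a^2\le\underline v^TL_\ell\underline v$ for a suitable $\tau_0$.

For the upper bound, take the $v_j$ from Lemma~\ref{lem:split}. By \eqref{eq:regular}, $\beta_j\le2\beta+H_\ell^{-4}$ on $\omega_j$. Therefore
\[
\sum_j\bar a_j(v_j,v_j)\le c\sum_j\int_{\omega_j}\big(|\nabla^2v|^2+(\beta+H_\ell^{-4})v^2\big)\le c\|v\|_{X_\ell}^2 .
\]
The remainder $v_\Gamma:=v-\sum_jv_j$ is the sum of the components on the other patches, so it lies in $V_{\ell,\Gamma}$. By \eqref{eq:overlap}, it satisfies $\|v_\Gamma\|_a\le c\|v\|_{X_\ell}$.
\end{proof}

\subsection{Convergence and computational cost}

\begin{theorem}\label{thm:main}
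Let $V_0\subset\dots\subset V_L$ be tensor-product spaces of $C^1$ splines of degree $p\ge3$ as in Section~\ref{sec:model}, let $H_\ell$ satisfy \eqref{eq:H}, and let $\beta$ satisfy Assumption~\ref{ass:thick}. Consider the multigrid cycle with any $\gamma\ge1$, with the smoother \eqref{eq:smoother}, with $\tau\in(0,\tau_0]$ and with at least $\nu\ge1$ pre- and post-smoothing steps on each level. Then
\[
\|E_Lv\|_a\le\frac C{C+\nu^\alpha}\,\|v\|_a\qquad\forall v\in V_L .
\]
The constants $C$ and $\alpha>0$ depend only on the geometry, on $c_T$ and on $\tau$. In particular, they are independent of $L$, of $p$, of the knots and their multiplicities, and of $\sup\beta$.
\end{theorem}

\begin{proof}
Theorems~\ref{thm:approx} and~\ref{thm:smoother} provide the hypotheses of Theorem~\ref{thm:abstract}. The claim follows with $\alpha=s/4$.
\end{proof}

\begin{remark}[The setting of \cite{ST}]
If $\beta$ is constant, then so is $\rho$ on $\Oh$. In the proof of Lemma~\ref{lem:local}, we then have $u=0$ or $\mathcal N=\emptyset$, so Lemma~\ref{lem:split} is not needed. Hence Theorem~\ref{thm:approx} only requires $H_\ell\ge h_\ell$. For uniformly refined, quasi-uniform grids with simple knots, \cite[Theorem~5.2]{ST} shows that the suitably damped subspace corrected mass smoother satisfies \eqref{eq:S} with $H_\ell=h_\ell$. So the bound $C/(C+\nu^\alpha)$ also holds for the unchanged method of \cite{ST}. In that case, $C$ depends in addition on the quasi-uniformity constant.
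\end{remark}

\begin{remark}[Cost]
Assume uniform refinement and equality in \eqref{eq:H}, and let $N_\ell:=\dim V_\ell$. Each term of $L_{\ell,j}^{-1}$ is applied by univariate banded solves and products, with $O(p)$ operations per unknown. All regular patches together therefore cost
\[
O\big(p\,\log(p\,h_\ell/h_{\ell,\min})\,N_\ell\big)
\]
operations. For constant $\beta$, this is the whole cost of $L_\ell^{-1}$. The ratio $h_\ell/h_{\ell,\min}$ thus enters this cost only logarithmically, and it does not enter the bound for the rate.

Now let $\beta=\beta_0\mathbf 1_{\mathcal O}$ with a fixed Lipschitz domain $\mathcal O$, and let the grids be quasi-uniform with simple knots. A patch carries $O(m^d)$ unknowns, where $m:=H_\ell/h_\ell=O(p\log p)$. After a Cholesky factorization, which is computed once and is not counted here, the interface solve costs $O(m^dN_\ell)$ operations. This is within a factor $O(\log^dp)$ of one multiplication with the assembled matrix $\mathcal A_\ell$.

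For $H_\ell\ge1$, this count holds even for a dense factor. For $H_\ell<1$, there are $O(H_\ell^{1-d})$ interface patches, and each has $O(k^{d-1})$ others within distance $kH_\ell$. Sort them into parallel slabs of thickness $4\sqrt dH_\ell$, with $n_i$ patches in slab $i$. The matrix becomes block tridiagonal, and its factor has $O(m^{2d}\sum_in_i^2)$ entries. Two patches at distance $kH_\ell$ share a slab for a fraction $O(1/k)$ of all normal directions. By averaging, some direction gives $\sum_in_i^2=O(H_\ell^{-d})$, since $d\le3$. Finally, $m^dH_\ell^{-d}=O(N_\ell)$.
\end{remark}

\section{Two counterexamples}\label{sec:examples}

In this section, $d=2$, $\mathbf G$ is the identity and $p$ is fixed. The grids are uniform with simple knots and $h_\ell=2^{-\ell-1}$, and equality holds in \eqref{eq:H}. The first example shows that, without a uniform thickness constant, even a bound of the form $1-1/(CL)$ fails.

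\begin{proposition}
For every $L\ge1$, there is a coefficient $\beta=\beta_0\mathbf 1_{\mathcal O}$, where $\mathcal O$ is one cell of the finest grid, such that the V-cycle with the smoother \eqref{eq:smoother}, $\tau\le\tau_0$ and $\nu_\ell=1$ satisfies $\|E_L\|_a\ge1-C/L^2$. Here, $C$ depends only on $p$.
\end{proposition}

\begin{proof}
We may assume that $L$ is large. Move the origin to the center of the square and put
\[
Q_\ell:=(0,h_\ell)^2,\qquad\mathcal O:=Q_L,\qquad\Phi(v):=\sum_{\ell=0}^Lh_\ell^{-3}\int_{Q_\ell}v .
\]
Let $v\in V_k$. The terms with $\ell<k$ add up to at most $h_k^{-2}\|v\|$ in modulus. Since $v$ is a polynomial on $Q_k$, the other terms add up to at most $\beta_0^{1/2}\|v\|_{\mathcal O}$ if $\beta_0$ is large enough. So $|\Phi(v)|\le C\|v\|_{X_k}$.

Every subspace of the smoother on level $k$, including $V_{k,\Gamma}$, is supported in a set of diameter $CH_k$. By Poincar\'e's inequality, the first part of the proof of Theorem~\ref{thm:smoother} therefore gives $\|v\|_{X_k}^2\le C\underline v^TL_k\underline v$. Also, $\|v\|_{X_0}\le C\|v\|_a$. Let $\psi\in V_L$ satisfy $a(\psi,\cdot)=\Phi$ on $V_L$. It follows that $a(T_k\psi,\psi)\le C$ for all $k$.

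We now use the notation of Step~4 in the proof of Theorem~\ref{thm:abstract}, with $\psi$ in place of $v$. Put $D:=\|\psi\|_a^2-\|F\psi\|_a^2$. By \eqref{eq:g},
\[
D\le2a(\psi-F\psi,\psi)=2\sum_ka(T_kw_k,\psi)\le2D^{1/2}\Big(\sum_ka(T_k\psi,\psi)\Big)^{1/2}.
\]
Hence $D\le CL$.

It remains to show that $\|\psi\|_a^2\ge L^3/C$. Let $\theta$ be a compactly supported spline on the integer grid that equals $x_1$ on $[-1,1]^2$, and put $\theta_k:=h_k\theta(\cdot/h_k)$. Then $|\theta_k|_2=|\theta|_2$ and $\Phi(\theta_k)=(L-k+1)/2+O(1)$, as soon as the support lies in the square. With $n:=\lfloor L/4\rfloor$, the function $v:=\sum_{k=L-n+1}^L(\theta_{k-n}-\theta_k)$ belongs to $V_L$ and vanishes on $\mathcal O$. The Hessians $\nabla^2\theta_k$ are supported in annuli with bounded overlap, so $\|v\|_a^2\le Cn$. Since $\Phi(v)=n^2/2+O(n)$, we obtain $\|\psi\|_a^2\ge\Phi(v)^2/\|v\|_a^2\ge L^3/C$.
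\end{proof}

The second example explains why the interface patches are solved for jointly. Fix $L\ge1$ and put $y_0:=1/2-h_L$, which is a knot on level $L$ but not on level $L-1$. For $0<\epsilon<h_L/2$, let
\[
\mathcal O_\epsilon:=\big((0,1)\times(0,y_0)\big)\cup\bigcup_t\big((t,t+\epsilon)\times[y_0,y_0+\epsilon)\big),\qquad\beta:=\epsilon^{-2p-3}\mathbf 1_{\mathcal O_\epsilon},
\]
where $t$ runs over the interior knots of level $L$. This set is a rectangle with small squares attached. It has the density property of Remark~\ref{rem:thick} with a constant that is independent of $\epsilon$ and $L$.

\begin{proposition}
There is a non-zero $u\in V_L$ with the following property. Let $U$ be either $V_{L-1}$ or the space of all functions in $V_L$ that vanish on a given column of cells. Then the $a$-orthogonal projector $P_U$ satisfies $\|P_Uu\|_a/\|u\|_a\to0$ as $\epsilon\to0$.
\end{proposition}

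\begin{proof}
On the row of cells above $y_0$, every $v\in V_L$ has the form $v^-(x,y)+g_v(x)(y-y_0)^p$. Here, $v^-$ is the polynomial continuation in $y$ from the row below, and $g_v\in S_{L,1}$. Let $W$ consist of all $v\in V_L$ that vanish for $y<y_0$ and for which $g_v$ vanishes at all knots. Let $W_0:=\{v\in W:g_v=0\}$.

The splines that vanish at all knots, including the end points, form a space of dimension at least $p-1$. Hence $W\ne W_0$. Choose a non-zero $u\in W$ that is $b$-orthogonal to $W_0$. Since $|u|=O(\epsilon^{p+1})$ on the squares, we have $(\beta u,u)=O(\epsilon)$.

We claim that $U\cap W\subset W_0$. On $V_{L-1}$, we always have $g_v=0$. In the other case, $g_v$ vanishes on one knot span. On an adjacent span, it is a multiple of $(x-t)^p$, where $t$ is the common knot. This multiple is zero because $g_v$ vanishes at the next knot. By induction, $g_v=0$.

Now let $v_\epsilon\in U$ with $\|v_\epsilon\|_a=1$. These functions are bounded in the fixed space $V_L$, and they are $O(\epsilon^{p+3/2})$ for $y<y_0$. The same bound holds for $v_\epsilon^-$. The energy on the squares then shows that the mean of $g_{v_\epsilon}^2$ over each interval $(t,t+\epsilon)$ is $O(\epsilon)$. So every limit point of $v_\epsilon$ lies in $U\cap W\subset W_0$. Therefore $a(u,v_\epsilon)=b(u,v_\epsilon)+O(\epsilon^{1/2})\to0$, whereas $\|u\|_a^2\ge b(u,u)>0$.
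\end{proof}

A fixed number of uniformly bounded additive or multiplicative corrections in subspaces of these spaces $U$ thus leaves the error $u$ asymptotically unchanged. With Gauss--Seidel smoothing, or with Schwarz smoothing on patches that each miss a column of cells, the convergence rate therefore tends to one, although the coefficients are uniformly thick. By Theorem~\ref{thm:main}, the rate for the smoother \eqref{eq:smoother} stays bounded away from one.

\end{document}
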